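# TABO: No-Regret Bilevel Optimization Is Possible Exactly for Quasianalytic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In a general blackbox bilevel problem, the objectives and constraints of both levels are unknown and are observed with noise. We determine when such problems can be solved. Let the functions lie in the reproducing kernel Hilbert space (RKHS) of a stationary kernel whose spectral density decays like $e^{-w(|\omega|)}$, with $w$ regular. We prove that a no-regret algorithm exists if and only if $\int^\infty w(t)t^{-2}dt=\infty$. The integral converges for every Matérn kernel. Every algorithm then fails on some fixed problem, even if the lower level is convex and has a unique solution. The integral diverges for the squared exponential and rational quadratic kernels. For this case we present TAme Bilevel Optimization (TABO). On every problem, it eventually decides feasibility and estimates the exact optimal value and solution with error $n^{-1/2+o(1)}$ from $n$ queries. It needs no convexity, uniqueness or constraint qualification, and it extends to any number of levels. Its simple regret is at most that of a decision maker who knows the problem but whose action is perturbed by $n^{-1/2+o(1)}$, and we give a lower bound with the same exponent. We also show that the regret bound stated for BILBO is false when the lower level has a constraint.

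## 1 Introduction

A bilevel problem describes a leader who acts first and a follower who then solves an optimization problem of its own. Pricing and multi-stage process design have this form. In such applications the objectives and constraints often come from experiments or simulators, so only noisy evaluations are available.

The hierarchy makes noise unusually harmful. If a constraint of the follower is loosened slightly, the follower may gain a much better action. Any plan that relied on the old response then becomes infeasible. Optimism about the follower's constraints can therefore discard the leader's optimum, and a very accurate approximation can have a completely wrong solution (Beck et al., 2023).

Chew et al. (2025) proposed BILBO for this general setting. They state a sublinear regret bound for common kernels on finite domains, and they expect it to extend to RKHS functions on continuous domains. We show that the stated bound fails once the lower level has a constraint (Proposition 5.4). This reopens the question behind their work: *is there any algorithm that solves every blackbox bilevel problem in a given RKHS?*

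**Contributions.** We answer this question for all stationary kernels with regular spectral decay.

- A no-regret algorithm exists if and only if the kernel is quasianalytic (Corollary 5.2). The squared exponential (SE) kernel is quasianalytic. No Matérn kernel is.
- For quasianalytic kernels, one algorithm recovers the exact optimal value and solution of every problem at rate $n^{-1/2+o(1)}$ (Theorem 4.8). For the other kernels, no estimator is even consistent (Theorem 5.1). There is no intermediate case.
- The simple regret is at most $n^{-\alpha/2+o(1)}$, where $\alpha>0$ is a geometric exponent of the problem that the algorithm does not know. When the follower's feasible region avoids the boundary of the domain, this exponent is optimal on almost every small translate of the problem (Theorem 5.3).

The guarantees hold for each fixed problem after a problem-dependent time. This dependence is unavoidable, because multiplying the constraints by a tiny constant preserves the solution and hides them in the noise. Our results concern queries, and we make no claim of computational efficiency. A notation table is in Appendix A.

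## 2 Related Work

**Bilevel Bayesian optimization.** Nested methods solve the lower level at each upper-level query (Kieffer et al., 2017), and their analysis uses lower-level gradients (Fu et al., 2024). Ekmekcioglu et al. (2024) and Kanayama et al. (2025) design acquisition functions for problems in which both levels are blackboxes. We adopt the problem, the decoupled queries and the regret of Chew et al. (2025). For single-level problems, with or without constraints, regret is controlled by the information gain (Chowdhury & Gopalan, 2017; Xu et al., 2023), and no threshold like ours appears.

**Stability of bilevel problems.** Bai et al. (2021) show that no fixed sample size suffices to find a near-optimal leader action in all finite games. Their hard instance changes with the sample size, whereas Theorem 5.1 defeats an algorithm on one fixed instance. Royset (2024) obtains convergence from approximate data through a lifted formulation, and recovers exact solutions under calmness assumptions. We assume no calmness and obtain rates. Bolte et al. (2024) describe the geometric and computational hardness of smooth and polynomial bilevel programs. Jiang et al. (2026) examine the usual regularity assumptions on constrained lower levels.

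**Tame geometry and testing in the limit.** We use structure theorems of Gabrielov (1996), Rolin et al. (2003) and Miller (2010). Miller decides first-order statements with an oracle for exact identities, which noisy data do not provide. Several ideas in our proofs come from earlier work.

- Hierarchies of small parameters are used by Gabrielov & Vorobjov (2009).
- Representing definable points by nonsingular systems is due to Wilkie (1996) and Jones & Wilkie (2008). Macintyre & Wilkie (1996) enumerate such systems.
- Selecting the first hypothesis consistent with the data goes back, in statistics, to Cover (1973). Topological obstructions to testing appear in Dembo & Peres (1994).
- The compactly supported function in Lemma B.1 is a classical construction (Ingham, 1934).

## 3 Preliminaries

**Bilevel optimization.** Let $\mathcal X=[0,1]^{d_{\mathcal X}}$ and $\mathcal Z=[0,1]^{d_{\mathcal Z}}$ with $d_{\mathcal X},d_{\mathcal Z}\ge1$. Write $u=(x,z)\in\mathcal U=\mathcal X\times\mathcal Z=[0,1]^d$. The maximum norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. A problem $\theta$ consists of the functions $\mathcal F=\{F,f\}\cup\mathcal C_{\rm up}\cup\mathcal C_{\rm lo}$, namely the upper- and lower-level objectives and constraints. Define

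$$\varphi(x)=\sup\{f(x,z): z\in\mathcal Z,\ c(x,z)\ge0\ \ \forall c\in\mathcal C_{\rm lo}\},\qquad v(u)=\max\Big(0,\max_{c\in\mathcal C_{\rm up}\cup\mathcal C_{\rm lo}}-c(u)\Big),$$

with $\sup\emptyset=-\infty$. The exact feasible set and the optimal value are

$$\mathcal B=\{u\in\mathcal U: v(u)=0,\ f(u)\ge\varphi(x)\},\qquad V=\sup_{\mathcal B}F .$$

The problem is feasible if $\mathcal B\neq\emptyset$. Let $\mathcal O$ be the set of maximizers of $F$ over $\mathcal B$. Since $\mathcal B$ need not be closed, there may be none. In that case $\mathcal O$ denotes the maximizers over the closure $\overline{\mathcal B}$.

In round $t$, an algorithm chooses one function $h_t\in\mathcal F$ and a point $u_t\in\mathcal U$. It observes $h_t(u_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.

**Kernels.** Every $h\in\mathcal F$ belongs to the RKHS $\mathcal H_k$ of a kernel $k(u,u')=\int_{\mathbb R^d}e^{i\langle\omega,u-u'\rangle}S(\omega)\,d\omega$. This space consists of the real functions $h(u)=\int e^{i\langle\omega,u\rangle}\tilde h(\omega)\,d\omega$ with $\|h\|_k^2=\int|\tilde h|^2/S<\infty$. No bound on the norms is known.

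**Definition 3.1 (Regular and quasianalytic kernels).** The kernel is *regular* if $S$ is even, integrable and bounded away from zero on compact sets, and

$$-\log S(\omega)\asymp w(|\omega|)\quad\text{as }|\omega|\to\infty.$$

Here $w$ is positive, increasing and $C^1$ on some $[t_0,\infty)$ with $t_0\ge1$, $w'$ is monotone, and $tw'(t)$ is nondecreasing. A regular kernel is *quasianalytic* if

$$\int_{t_0}^\infty \frac{w(t)}{t^2}\,dt=\infty .$$

The SE kernel ($w=t^2$) and the rational quadratic kernels ($w=t$) are quasianalytic. The Matérn kernels ($w=\log t$) are not.

**Regrets.** For a feasible problem, the instantaneous and cumulative regrets are

$$r(u)=\max\{V-F(u),\ \varphi(x)-f(u),\ v(u)\},\qquad R_T=\sum_{t\le T}r(u_t).$$

This is the regret of Chew et al. (2025). They leave the middle term undefined when the follower has no feasible action. Here it is then $-\infty$, and the violation $v$ is still charged. The function $r$ is bounded and nonnegative. It is upper semicontinuous because $\varphi$ is. An algorithm is *no-regret* if $R_T/T\to0$ in probability on every feasible problem.

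## 4 Tame Bilevel Optimization

In this section $k$ is quasianalytic. TABO runs in stages $n=2,4,8,\dots$, and stage $n$ uses $n$ queries. It first locates the exact solution slowly (Lemma 4.3). It uses that estimate to identify a nonsingular system of equations satisfied by the solution, and solving the system gives the fast rate (Lemma 4.5). Finally it chooses a point of small regret (Lemma 4.7).

First, we need surrogates for the functions and their derivatives.

**Lemma 4.1.** *Suppose that $S$ has finite moments of all orders, as it does for quasianalytic kernels. There are a deterministic sequence $\eta_n=n^{-1/2+o(1)}$ and estimates $\hat h_n\in\mathcal H_k$, computed from $n$ queries, with the following property. For every problem, almost surely, for every $h\in\mathcal F$ and every multi-index $\nu$,*

$$\sup_{\mathcal U}|\partial^\nu\hat h_n-\partial^\nu h|\le\eta_n\quad\text{for all large }n.$$

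The proof is in Appendix C.1. The rest of the analysis is deterministic on this almost sure event. *Eventually* means for all $n$ beyond a threshold that may depend on the problem and the noise. Put

$$\lambda_n=\eta_n\log n,\qquad s_n=\lambda_n\log n=n^{-1/2+o(1)}.$$

> **Algorithm 1: TABO**
>
> For $n=2,4,8,\dots$:
> 1. Spend $n$ queries on a grid and fit $\hat h_n$ for $h\in\mathcal F$. // Lemma 4.1
> 2. Estimate the distance function of $\mathcal B$. If its minimum exceeds $1/2$, declare infeasibility for this stage. // Lemma 4.3
> 3. Estimate the solution $\tilde u_n$ from the first accepted candidate for $\mathcal O$, and set $\hat V_n=\hat F_n(\tilde u_n)$. // Lemma 4.5
> 4. Estimate a path of robust decisions and recommend its point $\hat u_n$ at radius $s_n$. // Lemma 4.7

Ties are broken measurably, and outputs that are undefined at some stage are arbitrary.

### 4.1 The exact feasible set

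We treat all the sets that arise in the same way.

**Definition 4.2 (Specified set).** A *specification* is a formula built with $\wedge,\vee,\neg,\exists,\forall$ from inequalities $P\ge0$. Each $P$ is a rational polynomial in variables $y_i$ and values $h(y_{i_1},\dots,y_{i_d})$, $h\in\mathcal F$. All variables range over $[0,1]$. With $p$ free variables, it defines a *specified set* $E=E(\theta)\subseteq[0,1]^p$. Write $D_E(y)=\inf_{y'\in E}\|y-y'\|$, with $D_\emptyset\equiv1$.

For example, $\mathcal B$ is specified by

$$v(x,z)=0\ \wedge\ \forall z'\,\Big(\bigwedge_{c\in\mathcal C_{\rm lo}}c(x,z')\ge0\ \Rightarrow\ f(x,z')\le f(x,z)\Big).$$

Closures, sets of maximizers and lexicographically smallest points of specified sets are specified. In particular, $\mathcal O$ is specified.

**Lemma 4.3.** *For every specified set $E$, there are continuous estimates $\hat D_n$ and a deterministic sequence $e_n\to0$ such that, for every problem, eventually $\sup|\hat D_n-D_E|\le e_n$.*

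The proof is in Appendix C.2. Declaring $E$ empty when $\min\hat D_n>1/2$ is therefore eventually correct. The map $\theta\mapsto E(\theta)$ is discontinuous, so substituting the surrogates into the formula would not work. The proof removes one quantifier at a time, using tolerances on widely separated scales. The sequence $e_n$ converges very slowly, but it is known.

### 4.2 The exact optimal solution

Let $\mathcal A_N$ be the countable ring of rational polynomial expressions in $y_1,\dots,y_N$ and all $\partial^\nu h(y_{i_1},\dots,y_{i_d})$. It is closed under differentiation. For $P\in\mathcal A_N^N$, let $\hat P$ be the result of replacing each $h$ by $\hat h_n$. By Lemma 4.1, for each fixed $P$, eventually

$$\|\hat P-P\|\le\lambda_n\quad\text{and}\quad\|\nabla\hat P-\nabla P\|\le\lambda_n\quad\text{on }[0,1]^N. \tag{4.1}$$

Matrices carry the operator norm.

Let $E\subseteq[0,1]^p$ be specified and nonempty, and let $a$ be the lexicographically smallest point of $\overline E$. Apply Lemma 4.3 to $\{a\}$ and let $a_n^\circ$ minimize $\hat D_n$. Then eventually $\|a_n^\circ-a\|\le2e_n$.

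**Definition 4.4 (Candidate).** A *candidate* consists of an integer $N\ge p$, a system $P\in\mathcal A_N^N$ and a closed rational box $Q\subseteq[0,1]^N$. Let $\pi$ be the projection onto the first $p$ coordinates. The candidate is *accepted* at stage $n$ if $\|\nabla\hat P-I\|\le\frac12+\lambda_n$ on $Q$ and some $\hat y\in Q$ satisfies

$$\|\hat P(\hat y)\|\le\lambda_n,\qquad\|\pi\hat y-a_n^\circ\|\le2e_n .$$

Fix an enumeration of the candidates. Take the first accepted candidate among the first $n$, and set $\hat a_n=\pi\hat y$.

**Lemma 4.5.** *For every problem with $E(\theta)\ne\emptyset$, eventually $\|\hat a_n-a\|\le4\lambda_n$.*

The proof is in Appendix C.3. As an illustration, a zero of $h$ of multiplicity $m$ is unstable under perturbations of $h$, but it is a simple zero of $h^{(m-1)}$. Every specified point has a nonsingular description of this kind, and the slow estimate suffices to find one.

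### 4.3 Recommendation

The regret is discontinuous, so a point very close to $\mathcal O$ can have large regret. A good recommendation must keep a margin. We measure the cost of that margin by a worst-case objective like that of Bogunovic et al. (2018).

**Definition 4.6 (Robust regret).** For a feasible problem and $s>0$, let

$$\rho(s)=\min_{u\in\mathcal U}\ \sup\{r(u'):u'\in\mathcal U,\ \|u'-u\|<s\}.$$

This is the regret of a decision maker who knows the problem but whose action is perturbed by less than $s$.

**Lemma 4.7.** *For every feasible problem, either $\rho(s)\asymp s^\alpha$ as $s\to0$ for a rational $\alpha>0$, or $\rho$ vanishes near $0$, in which case we put $\alpha=\infty$. There are recommendations $\hat u_n$ such that, for every feasible problem, eventually $r(\hat u_n)\le\rho(s_n)$.*

The construction and proof are in Appendix C.4. If some optimal $u^*\in\mathcal B$ satisfies $\varphi(x)\le\varphi(x^*)+L\|x-x^*\|$ near $x^*$, then $r(u)=O(\|u-u^*\|)$ and so $\alpha\ge1$.

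### 4.4 Regret bound

**Theorem 4.8.** *Let $k$ be quasianalytic. For every problem in $\mathcal H_k$, almost surely, TABO eventually declares feasibility or infeasibility correctly. If the problem is feasible, then almost surely, eventually,*

$$|\hat V_n-V|\le s_n,\qquad \operatorname{dist}(\tilde u_n,\mathcal O)\le s_n,\qquad r(\hat u_n)\le\rho(s_n)=n^{-\alpha/2+o(1)}.$$

*Suppose that the queries of TABO are made in rounds $1,4,9,\dots$, and that every other round queries the latest $\hat u_n$. Then almost surely*

$$R_T\le T^{\max\{1/2,\ 1-\alpha/4\}+o(1)}.$$

The proof is in Appendix C.5. Every query, including the exploratory ones, is charged in $R_T$.

**Other hierarchies.** Lemmas 4.3 and 4.5 hold for every specification. Pessimistic bilevel problems and problems with any fixed number of levels have specified feasible sets and solution sets. Their optimal value is the value of $F$ on the nonempty specified set $\{u:F(u)=V\}$. The conclusions on feasibility, value and solution therefore hold for these problems at the same rate.

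**Relaxed trusted sets.** If only consistency of the regret is wanted, a much simpler rule suffices. It uses the $\epsilon$-optimal trusted set of Chew et al. (2025) with a slowly vanishing $\epsilon$. Given continuous bounds $h^-\le h\le h^+$ on $\mathcal U$, let $\bar z(x)$ maximize $f^+(x,\cdot)$ subject to $c^+(x,\cdot)\ge0$ for $c\in\mathcal C_{\rm lo}$. Put

$$\mathcal T^\epsilon=\{u: c^+(u)\ge0\ \ \forall c\in\mathcal C_{\rm up}\cup\mathcal C_{\rm lo},\quad f^+(u)+\epsilon\ge f^-(x,\bar z(x))\}.$$

**Proposition 4.9.** *Let $k$ be quasianalytic and the problem feasible. Take $h^\pm=\hat h_n\pm\eta_n$ and $\epsilon=1/\log(1/\eta_n)$. Almost surely, the regret of a maximizer of $F^+$ over $\mathcal T^\epsilon$ tends to $0$.*

The proof is in Appendix C.6 and does not use Lemmas 4.3, 4.5 or 4.7.

## 5 Lower Bounds

### 5.1 Kernels that are not quasianalytic

**Theorem 5.1.** *Let $k$ be regular and not quasianalytic, and let $|\mathcal C_{\rm lo}|\ge1$. There is a family of feasible problems with bounded RKHS norms, differing only in one lower-level constraint, with the following property. For every algorithm, each of the following convergences in probability fails on some member:*

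$$R_T/T\to0,\qquad r(\hat u_n)\to0,\qquad \hat V_n\to V,\qquad\operatorname{dist}(\tilde u_n,\mathcal O)\to0 .$$

*Here $\hat u_n,\hat V_n,\tilde u_n$ are arbitrary outputs after $n$ queries. If also $|\mathcal C_{\rm up}|\ge1$, the lower level can be taken to have a linear objective, concave constraints and a unique solution for every $x$.*

The proof is in Appendix C.7. It encodes a binary sequence in the constraint, so that solving the problem would reveal whether the sequence has infinitely many ones. Together with Theorem 4.8, this gives the characterization.

**Corollary 5.2.** *For a regular kernel and $|\mathcal C_{\rm lo}|\ge1$, the following are equivalent.*

1. *A no-regret algorithm exists.*
2. *One estimator of the optimal value is consistent on every feasible problem.*
3. *One algorithm estimates the optimal value and solution of every feasible problem with error $n^{-1/2+o(1)}$, almost surely.*
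4. *The kernel is quasianalytic.*

The threshold is not explained by how fast functions can be estimated. For both $w=t/\log t$ and $w=t/\log^2t$, Lemma 4.1 recovers every function and derivative at rate $n^{-1/2+o(1)}$. Bilevel optimization is possible for the first kernel and impossible for the second.

### 5.2 Optimality of the exponents

Call a problem *enclosed* if every point of $\partial\mathcal U$ violates some lower-level constraint. Let $\theta_\tau$ be the translate with functions $h(\cdot-\tau)$, and let $r_\tau$ be its regret.

**Theorem 5.3.** *Let $k$ be quasianalytic and let $\theta$ be feasible and enclosed. There is $\tau_0>0$ such that all $\theta_\tau$ with $\|\tau\|\le\tau_0$ have the same robust regret $\rho$ near $0$. Fix any algorithm and any $\kappa>1/2$. For Lebesgue-almost every such $\tau$, almost surely,*

$$r_\tau(\hat u_n)\ge\rho(n^{-\kappa})\quad\text{for all large }n\in\{2,4,8,\dots\}.$$

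*If $\mathcal O=\{u^*\}$, then likewise $\|\tilde u_n-(u^*+\tau)\|\ge n^{-\kappa}$.*

The proof is in Appendix C.8. Some exceptional set of translates is necessary, since an algorithm can be tailored to one problem.

The exponent $\alpha$ can be arbitrarily small. Take the SE kernel with length scale $l$ and $d_{\mathcal X}=d_{\mathcal Z}=1$, and center $\mathcal U$ at the origin. With $g=k(\cdot,0)$, the space $\mathcal H_k$ contains every polynomial multiple of $g$. For an integer $p\ge1$ and $0<a<\min(l,1/2)$, let

$$F=g,\qquad f=zg,\qquad\mathcal C_{\rm up}=\{-zg\},\qquad\mathcal C_{\rm lo}=\{(x^2-z^{2p})g,\ (a^2-x^2-z^2)g\}.$$

This problem is enclosed and its unique solution is the origin. Near the origin the follower responds with $z=|x|^{1/p}$. If $z\ge|x|^{1/p}/2$, the upper-level violation is at least of order $|x|^{1/p}$. Otherwise the lower-level regret is. Also $r=O(|x|^{1/p}+|z|)$, so $\alpha=1/p$.

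On almost every small translate, the best simple regret is thus $n^{-1/(2p)+o(1)}$, although the solution can be located to within $n^{-1/2+o(1)}$.

### 5.3 BILBO can have linear regret

The last result is in the setting of Chew et al. (2025), with finite domains, Gaussian process priors and $\beta_t=2\log(|\mathcal F||\mathcal X||\mathcal Z|t^2\pi^2/(6\delta))$.

**Proposition 5.4.** *Let $|\mathcal X|=|\mathcal Z|=2$, with one lower-level constraint and no upper-level constraint. Let all function values have independent $\mathcal N(0,1)$ priors, with $\sigma=1$ and no initial data. There is $p_0>0$ such that, for all sufficiently small $\delta$, with probability at least $p_0$, BILBO has*

$$R_T\ge T-96\beta_T\quad\text{for every }T.$$

The proof is in Appendix C.9. For $\delta<p_0$ this contradicts their Theorem 4.9. The error is in their Lemma C.2, which uses $f(x^*,z^*)\ge f(x^*,\bar z_t(x^*))$. This inequality can fail because $\bar z_t(x^*)$ need not be feasible.

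## 6 Future Work

TABO enumerates systems of equations and eliminates quantifiers, so it is not a practical solver. It would be useful to obtain polynomial rates from a rule as simple as Proposition 4.9. We have not tried to optimize the exponent of the cumulative regret. For Matérn kernels, Theorem 5.1 shows that any RKHS guarantee needs a further assumption, such as an error bound for the lower-level constraints. It does not rule out guarantees on average over a prior.

## 7 Conclusion

For regular stationary kernels, one integral decides whether general blackbox bilevel optimization is possible. If it diverges, exact solutions can be recovered at a nearly parametric rate on every problem, however degenerate. If it converges, a single unknown lower-level constraint defeats every algorithm.

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $\varphi$, $v$, $r$ | Lower-level value, constraint violation, regret |
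| $\mathcal B$, $\mathcal O$, $V$ | Exact feasible set, solution set, optimal value |
| $S$, $w$ | Spectral density and its decay weight |
| $\eta_n$, $\lambda_n$, $s_n$ | Accuracies of order $n^{-1/2+o(1)}$, each $\log n$ times the previous one |
| $D_E$ | Distance to the set $E$ |
| $\mathcal A_N$ | Rational polynomials in $N$ variables and derivatives of the blackboxes |
| $\rho$, $\alpha$ | Robust regret and its exponent |

## B More Preliminaries Details

### B.1 Tame geometry

Call a sequence $1=M_0\le M_1\le\cdots$ *admissible* if $M_j/j!$ is log-convex and $\sum_jM_{j-1}/M_j=\infty$. Fix such a sequence. Let $\mathcal Q(M)$ be the class of smooth $h:\mathbb R^d\to\mathbb R$ with $\sup|\partial^\nu h|\le A^{|\nu|+1}M_{|\nu|}$ for some $A$ and all $\nu$.

A set is *definable* if a first-order formula describes it using real polynomials and restrictions of members of $\mathcal Q(M)$ to compact boxes. A function is definable if its graph is. A smooth function is *flat* at a point if its Taylor series there is zero. We use three known results.

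**(T1) O-minimality** (Rolin et al., 2003). Every definable subset of $\mathbb R$ is a finite union of points and intervals. This has two standard consequences (van den Dries, 1998, Chapters 3–4). In a definable family of subsets of $\mathbb R$, the number of points and intervals is uniformly bounded. The discontinuity points of a definable map on a nonempty definable set $Y$ form a definable set of dimension less than $\dim Y$.

**(T2) Puiseux expansion.** If $g:(0,1]\to\mathbb R$ is bounded and definable, there is an integer $q\ge1$ such that $g(t^q)$ agrees, for small $t>0$, with a smooth function near $0$ that is either identically zero or not flat at $0$.

This is the case of curves in the parametrization theorem (Rolin et al., 2003, Section 5; Miller, 2010, Theorem 0.2). The graph near $0$ is parametrized by a quasianalytic arc, and a change of parameter makes its first coordinate $t^q$.

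**(T3) Existential formulas** (Gabrielov, 1996, for analytic functions; Miller, 2010, Theorem 0.3, for quasianalytic ones). Fix a problem with functions in $\mathcal Q(M)$. Every specified set is a finite union of coordinate projections of sets

$$\{y\in[0,1]^N:G(y)=0,\ G_1(y)>0,\dots,G_l(y)>0\},\qquad G,G_i\in\mathcal A_N.$$

Miller states this as model completeness, without added constants, of the real field with the restricted functions and their derivatives. To obtain the displayed form, name nested terms by new variables, write each unbounded variable as $(2y-1)/(y(1-y))$ with $0<y<1$, and clear denominators. The representation depends on the problem, so an algorithm does not know it.

We record two consequences of (T2). First, if $g$ is bounded and definable and $g(s)\to0$ as $s\to0$, then $g(s)=O(s^{1/q})$. Hence for every constant $K>0$,

$$|g(Ks)|\le1/\log(1/s)\quad\text{for all small }s. \tag{B.1}$$

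Second, a smooth definable function $G$ that is flat at $y$ vanishes near $y$. Indeed, $\max_{\|y'-y\|\le s}|G(y')|$ is definable and is $O(s^j)$ for every $j$, so by (T2) it is zero for small $s$.

### B.2 The two kinds of kernel

**Lemma B.1.** *Let $k$ be regular.*

*(a) If $k$ is quasianalytic, then $S$ has all moments and $\mathcal H_k\subseteq\mathcal Q(M)$ for an admissible $M$.*

*(b) Otherwise $\mathcal H_k$ contains an even, compactly supported probability density.*

*Proof of (a).* Rescale $w$ and increase $t_0$ so that $S(\omega)\le e^{-3w(|\omega|)}$ for $|\omega|\ge t_0$. By the Cauchy–Schwarz inequality, for $|\nu|=j$,

$$\sup|\partial^\nu h|^2\le\|h\|_k^2\int|\omega|^{2j}S(\omega)\,d\omega. \tag{B.2}$$

If $w'$ does not tend to $0$, then $w$ grows at least linearly. The integral is then at most $C^{j+1}(j!)^2$, and we take $M_j=j!$.

Otherwise $w'$ decreases to $0$. By Tonelli's theorem, quasianalyticity gives $\int_{t_0}^\infty w'(t)\,dt/t=\infty$. So $tw'(t)$ increases to infinity, and $e^{-w}$ decays faster than every power.

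Fix a large $j_0$. For $j\ge j_0$, let $m_j$ be the least $t\ge t_0$ with $tw'(t)=j$. For $1\le j<j_0$, put $m_j=jm_{j_0}/j_0$. Since $m_j/j=1/w'(m_j)$ for $j\ge j_0$, the ratios $m_j/j$ are nondecreasing and at least $1$. Moreover,

$$\sum_{j\ge j_0}\frac1{m_j}=\int_{t_0}^\infty\frac{\#\{j\ge j_0:m_j\le t\}}{t^2}\,dt\ge\int_{t_0}^\infty\frac{tw'(t)-j_0}{t^2}\,dt=\infty .$$

Hence $M_j=m_1\cdots m_j$ is admissible.

Let $W_j=\max_{t\ge t_0}t^je^{-w(t)}$. For $j\ge j_0$ the maximum is attained at $m_j$, so $W_j\le m_jW_{j-1}$. Thus $W_j\le CM_j$. The integral in (B.2) is at most $C^{j+1}+W_j^2\int_{|\omega|\ge t_0}e^{-w(|\omega|)}d\omega$, which proves (a).

*Proof of (b).* Extend $w$ by a constant on $[0,t_0]$. Choose $A$ with $e^{-Aw(|\omega|)}\le S(\omega)^2$ for large $|\omega|$, and put $N_j=\lceil Aw(2^{j+2}d)\rceil$ for $j\ge0$. Since $w$ is nondecreasing and its integral in Definition 3.1 converges, $\sum_jN_j2^{-j}<\infty$.

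Let $b$ be the density of a sum of independent vectors, of which $N_j$ are uniform on $[-2^{-j},2^{-j}]^d$ for each $j$. It is even and compactly supported. If $2^{j+1}\le\|\omega\|<2^{j+2}$, each vector at scale $j$ has characteristic function of modulus at most $1/2$ at $\omega$. So $|\tilde b(\omega)|^2\le4^{-N_j}\le S(\omega)^2$ for large $\omega$. Therefore $\int|\tilde b|^2/S<\infty$. ∎

## C Proofs

### C.1 Proof of Lemma 4.1

Let $\Gamma_m=\{0,1/m,\dots,1\}^d$. For each $p\ge1$ there is a constant $A_p$ such that, for $m\ge p$, $|\nu|<p$ and $g\in\mathcal H_k$,

$$\sup_{\mathcal U}|\partial^\nu g|\le A_p\,m^{|\nu|}\Big(\max_{\Gamma_m}|g|+m^{-p}\|g\|_k\Big). \tag{C.1}$$

To see this, place $u\in\mathcal U$ in a grid cube of side $p/m$. By (B.2), the Taylor polynomial of $g$ at $u$ of degree $p-1$ differs from $g$ on that cube by $O_p(m^{-p}\|g\|_k)$. Rescale by $m$. On polynomials of degree less than $p$, the maximum modulus over $\{0,\dots,p\}^d$ is a norm, so it bounds all their derivatives on $[0,p]^d$ up to a constant. This gives (C.1).

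Let $p=p_n\to\infty$ so slowly that $p\le\log\log n$ and $A_p\le\log n$ for large $n$. Put $m=\lceil n^{1/p}\rceil$. Query each function

$$n'=\lfloor n/(|\mathcal F|(m+1)^d)\rfloor=n^{1-o(1)}$$

times at each grid point, and spend any remaining queries arbitrarily. Put $\zeta=(\log n)/\sqrt{n'}$. Let $\hat h_n$ be the element of $\mathcal H_k$ of least norm whose grid values are within $\zeta$ of the sample means. It exists because $k$ is strictly positive definite.

By Gaussian tail bounds and the Borel–Cantelli lemma, almost surely all sample means are eventually within $\zeta$ of the true values. Then $\|\hat h_n\|_k\le\|h\|_k$, and (C.1) gives

$$\sup_{\mathcal U}|\partial^\nu(\hat h_n-h)|\le(\log n)\,m^{|\nu|}\,(2\zeta+2\|h\|_k/n).$$

For fixed $\nu$, this is eventually at most $\eta_n:=3\zeta\,m^{\sqrt p}\log n=n^{-1/2+o(1)}$. ∎

### C.2 Proof of Lemma 4.3

All sets and functions in this proof are families indexed by $\theta$. They live on unit cubes and are definable for each $\theta$.

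Call a continuous function $g$ *estimable* if there are continuous estimates $\hat g_n$ and a deterministic positive sequence $e_n\to0$ such that, for every $\theta$, eventually $\sup|\hat g_n-g|\le e_n$. Constants, coordinates and the functions $h(y_{i_1},\dots,y_{i_d})$ are estimable. Estimability is preserved by sums, products, minima, maxima, adding a dummy variable, setting a variable to $0$, and maximizing over a variable. For products, the error is $O(e_n)$ with a constant depending on $\theta$, so it is eventually below $\sqrt{e_n}$.

Call a set *simple* if it is a finite Boolean combination, independent of $\theta$, of sets $\{g\ge0\}$ with $g$ estimable. We show that simple sets have estimable distance functions and that their projections are simple. The lemma then follows by induction on the specification. Below, $e$ is a common error bound for the estimates being used.

**Step 1: if $g$ is estimable, so is $D_{\{g\ge0\}}$.** Eventually

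$$\{g\ge0\}\subseteq\{\hat g\ge-e\}\subseteq\{g\ge-2e\}.$$

So the estimate $D_{\{\hat g\ge-e\}}$ has error at most $\Delta(2e)$, where $\Delta(t)=\sup|D_{\{g\ge-t\}}-D_{\{g\ge0\}}|$. By compactness, the distance functions converge pointwise and monotonically as $t\downarrow0$. Dini's theorem gives $\Delta(t)\to0$. Since $\Delta$ is definable, (B.1) shows that the error is eventually at most $1/\log(1/e)$. This bound does not depend on $\theta$.

**Step 2: if $E$ is simple, $D_E$ is estimable.** Every simple set is a finite union of sets $\{g\ge0,\ g'>0\}$ with $g,g'$ estimable. The distance to a union is the minimum of the distances. We may therefore take $E=A\setminus A'$, where $A=\{g\ge0\}$ and $A'=\{-g'\ge0\}$. By Step 1, $D_A$ and $D_{A'}$ are estimable. Put

$$E_t=\{y\in A:D_{A'}(y)\ge t\},\qquad\hat E=\{\hat D_A\le e,\ \hat D_{A'}\ge4e\}.$$

Eventually $E_{5e}\subseteq\hat E$. Conversely, each $y\in\hat E$ has $D_A(y)\le2e<1$ and $D_{A'}(y)\ge3e$. Its nearest point in $A$ is therefore outside $A'$, so $D_E(y)\le2e$. Hence

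$$D_E-2e\le D_{\hat E}\le D_{E_{5e}}.$$

As $t\downarrow0$, the sets $E_t$ increase to $E$. By Dini's theorem and (B.1), the error of $D_{\hat E}$ is eventually at most $1/\log(1/e)$.

It follows that $\overline E=\{-D_E\ge0\}$ is simple. Let $\pi$ drop the last variable $\xi$. By compactness, $\overline{\pi E}=\pi\overline E=\{y:\max_\xi(-D_E(y,\xi))\ge0\}$. So the *closure* of the projection of a simple set is simple.

**Step 3: the projection itself is simple.** It suffices to treat $E=\pi\{g\ge0,\ g'>0\}\subseteq[0,1]^p$. Define the simple set

$$H=\{(y,t)\in[0,1]^{p+1}:\max_\xi\min\big(g(y,\xi),\,g'(y,\xi)-t\big)\ge0\}.$$

Let $\psi(y)=\sup(\{0\}\cup\{t:(y,t)\in H\})$. This function is definable and $E=\{\psi>0\}$. Also $(y,t)\in H$ whenever $0\le t<\psi(y)$.

For a closed simple set $Y\subseteq[0,1]^p$, put

$$N(Y)=\Big\{y:(y,0)\in\overline{(Y\times(0,1])\setminus H}\Big\},\qquad Y'=N(Y)\cap\overline{Y\cap E}.$$

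By Step 2, $N(Y)$ is closed and simple. The set $Y\cap E$ is the projection of a simple set, so its closure is simple. Thus $Y'$ is a closed simple subset of $Y$.

If $y\in Y\setminus E$, then $(y,t)\notin H$ for all $t>0$, so $y\in N(Y)$. Hence $Y\setminus N(Y)\subseteq E$, and

$$Y\cap E=(Y\setminus N(Y))\cup(Y'\cap E). \tag{C.2}$$

Now fix $\theta$ with $Y\ne\emptyset$. Let $y\in Y$ be a continuity point of the restriction of $(\psi,\mathbf 1_E)$ to $Y$. If $y\in E$, then $\psi$ is bounded away from zero near $y$ in $Y$, so $y\notin N(Y)$. If $y\notin E$, then $y\notin\overline{Y\cap E}$. Thus $Y'$ consists of discontinuity points, and (T1) gives $\dim Y'<\dim Y$.

Put $Y_0=[0,1]^p$ and $Y_{j+1}=Y_j'$. Then $Y_{p+1}=\emptyset$ for every $\theta$. Iterating (C.2) gives

$$E=\bigcup_{j=0}^p\big(Y_j\setminus N(Y_j)\big).$$

This expression is the same for all $\theta$, so $E$ is simple. ∎

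### C.3 Proof of Lemma 4.5

We first find a nonsingular system by Wilkie's maximal rank argument.

**Lemma C.1.** *There are $N\ge p$, $P\in\mathcal A_N^N$ and $y\in[0,1]^N$ with $\pi y=a$, $P(y)=0$ and $\det\nabla P(y)\ne0$.*

*Proof.* By (T3), $\{a\}$ is the projection of a nonempty set $W=\{G=0,\ G_1>0,\dots,G_l>0\}\subseteq[0,1]^N$. Restrict to a relatively open face of the cube that meets $W$. Add the squares of the equations of that face to $G$, and add its strict inequalities to the list. The resulting conditions define $W$ as a subset of $\mathbb R^N$.

Choose $y\in W$ and $P_1,\dots,P_j\in\mathcal A_N$ that vanish at $y$ and have independent gradients there, with $j$ maximal over all such choices. Suppose that $j<N$.

Some $j\times j$ minor $J$ of the Jacobian is nonzero at $y$, where $J=1$ if $j=0$. Near $y$, the common zero set $\mathcal M$ is a smooth definable graph over the remaining $N-j$ coordinates. For each such coordinate $y_i$, Cramer's rule gives a vector field $L_i$ with coefficients in $\mathcal A_N$ that annihilates $P_1,\dots,P_j$ and acts on $\mathcal M$ as $J\,\partial/\partial y_i$.

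If $g\in\mathcal A_N$ vanishes at $y$, then so does each $L_ig$. Otherwise $g$ could be added to the list, contrary to maximality. By induction, every $L_{i_1}\cdots L_{i_m}G$ vanishes at $y$. Since $J(y)\neq0$, the restriction of $G$ to $\mathcal M$ is flat at $y$. It therefore vanishes near $y$, so $\mathcal M\subseteq W$ near $y$.

Move $y$ slightly along $\mathcal M$ until one free coordinate $y_i$ equals a rational number $q$. Then $y_i-q$ can be added to the list, again contrary to maximality. Hence $j=N$. ∎

**Main proof.** Call a candidate *valid* if $\|\nabla P-I\|\le\frac12$ on $Q$ and some $y\in Q$ has $P(y)=0$ and $\pi y=a$. A valid candidate exists. To obtain one, multiply the system of Lemma C.1 by a rational matrix close to $\nabla P(y)^{-1}$, and take a small rational box containing $y$.

By (4.1) and $\|a_n^\circ-a\|\le2e_n$, each valid candidate is eventually accepted. Conversely, suppose that a candidate is accepted at infinitely many stages. Passing to the limit gives $\|\nabla P-I\|\le\frac12$ on $Q$. Any limit point $y$ of the points $\hat y$ has $P(y)=0$ and $\pi y=a$. So the candidate is valid.

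Only finitely many candidates precede the first valid one, so eventually that candidate is always selected. On its convex box, the map $P-\mathrm{id}$ is $\frac12$-Lipschitz. Therefore

$$\|\hat a_n-a\|\le\|\hat y-y\|\le2\|P(\hat y)\|\le4\lambda_n. \qquad∎$$

### C.4 Proof of Lemma 4.7

The supremum in Definition 4.6 is over an open ball, so it is lower semicontinuous in $u$. Its set of minimizers $\mathcal O_s$ is thus nonempty and compact. Since $\inf r=0$ and $r$ is upper semicontinuous, $\rho(s)\to0$. The function $\rho$ is definable, so (T2) gives the first claim.

The relation $r(u)\le e$ is specified for $e\in[0,1]$. So are

$$\mathrm{Good}(u,s,e):\quad\forall u'\,\big(\|u'-u\|<s\Rightarrow r(u')\le e\big),$$

$$\mathrm{Opt}(u,s):\quad\forall u''\,\forall e\,\big(\mathrm{Good}(u'',s,e)\Rightarrow\mathrm{Good}(u,s,e)\big).$$

Whenever $\rho(s)\le1$, $\mathrm{Opt}(u,s)$ is equivalent to $u\in\mathcal O_s$.

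For integers $q\ge1$ and $K\ge2$, let $E_{q,K}$ be the set of $a=(a_0,\dots,a_q)\in[-K,K]^{d(q+1)}$ such that

$$\forall t\in(0,1/K]\ \ \exists u:\quad\mathrm{Opt}(u,t^q)\ \wedge\ \Big\|u-\sum_{i=0}^qa_it^i\Big\|\le\frac{t^q}2 .$$

After an affine rescaling to the unit cube, this set is specified.

Some $E_{q,K}$ is nonempty. Indeed, the lexicographically smallest point $u(s)$ of $\mathcal O_s$ is definable. Apply (T2) to each coordinate and take a common $q$. Then $u(t^q)$ extends smoothly to $t=0$. Its Taylor polynomial of degree $q$ has error $O(t^{q+1})$, so its coefficients lie in $E_{q,K}$ for large $K$.

Enumerate the pairs $(q,K)$. At stage $n$, select the first of the first $n$ pairs that Lemma 4.3 declares nonempty. Eventually this is always the first pair for which $E_{q,K}\ne\emptyset$. After undoing the rescaling, Lemma 4.5 gives $\hat a$ within $8K\lambda_n$ of $\overline{E_{q,K}}$. So $\hat a$ is within $9K\lambda_n$ of some $a\in E_{q,K}$.

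Put $t=s_n^{1/q}$, and let $\hat u_n$ be $\sum_i\hat a_it^i$ clipped coordinatewise to $\mathcal U$. Eventually $t\le1/K\le1/2$ and $\rho(s_n)\le1$. Some $u\in\mathcal O_{s_n}$ then satisfies

$$\|\hat u_n-u\|\le s_n/2+18K\lambda_n<s_n$$

for large $n$. Hence $r(\hat u_n)\le\rho(s_n)$. ∎

### C.5 Proof of Theorem 4.8

Feasibility follows from Lemma 4.3 applied to $\mathcal B$. Lemma 4.5 applied to $\mathcal O$ gives $\|\tilde u_n-u^*\|\le4\lambda_n$ for a point $u^*\in\overline{\mathcal O}$, and $F(u^*)=V$. If $L$ is a Lipschitz constant of $F$, then eventually

$$|\hat V_n-V|\le\eta_n+4L\lambda_n\le s_n.$$

Lemma 4.7 bounds $r(\hat u_n)$.

In the interleaved schedule, at most $\sqrt T$ of the first $T$ rounds explore, and each has bounded regret. In any other round $t$, the last completed stage has size $n\asymp\sqrt t$. The regret of that round is therefore at most $t^{-\alpha/4+o(1)}$, and it is eventually zero if $\alpha=\infty$. Summing over $t$ gives the bound on $R_T$. ∎

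### C.6 Proof of Proposition 4.9

Eventually the bounds $h^\pm$ are valid and have width $2\eta_n$. Fix $u^\circ=(x^\circ,z^\circ)\in\mathcal B$, and put

$$\Delta(s)=\max\{f(x^\circ,z):c(x^\circ,z)\ge-s\ \ \forall c\in\mathcal C_{\rm lo}\}-f(u^\circ).$$

This function is definable, and it tends to $0$ by compactness. By (B.1), eventually $\Delta(2\eta_n)\le\epsilon$. The point $\bar z(x^\circ)$ violates each lower-level constraint by at most $2\eta_n$. Hence $f^-(x^\circ,\bar z(x^\circ))\le f(u^\circ)+\epsilon$, and $u^\circ\in\mathcal T^\epsilon$.

The set $\mathcal T^\epsilon$ need not be closed, so we allow any $u\in\mathcal T^\epsilon$ that maximizes $F^+$ to within $\eta_n$. Such a point has $F(u)\ge F(u^\circ)-3\eta_n$ and $v(u)\le2\eta_n$. Moreover,

$$\varphi(x)\le f^+(x,\bar z(x))\le f^+(u)+\epsilon+2\eta_n\le f(u)+\epsilon+4\eta_n .$$

So the limit superior of its regret is at most $V-F(u^\circ)$. The choice of $u^\circ$ makes this arbitrarily small. ∎

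### C.7 Proof of Theorem 5.1

**Functions in $\mathcal H_k$.** Take $b$ from Lemma B.1(b). If $q$ is bounded and compactly supported, its Fourier transform is bounded, so $q*b\in\mathcal H_k$. Since $b$ is even, convolution with $b$ changes a quadratic polynomial only by a constant. Cutting off outside a large box shows that every quadratic polynomial agrees on $\mathcal U$ with a member of $\mathcal H_k$.

Let $\xi$ be the $z_1$-coordinate of a random vector with density $b$, and let $\ell$ be its essential supremum. The function

$$g(t)=\mathbb E\,(t-\ell-\xi)_+$$

is convex and nondecreasing. It is zero for $t\le0$ and positive for $t>0$. By the same cutoff argument, some $G\in\mathcal H_k$ equals $g(z_1)$ on $[-1,1]^d$.

**The unknown constraint.** Let $t_i=\frac12+2^{-i-2}$ for $i\ge0$. For a binary sequence $a$ with $a_0=1$, define on $\mathcal U$

$$c_a(u)=-\sum_{i\ge0}a_i2^{-i}g(z_1-t_i).$$

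Translations preserve the RKHS norm, so $c_a$ extends to a member of $\mathcal H_k$ of norm at most $2\|G\|_k$. It is concave on $\mathcal U$, and

$$c_a(u)\ge0\iff z_1\le m(a):=\inf\{t_i:a_i=1\}.$$

Thus $m(a)=\frac12$ if $a$ has infinitely many ones, and $m(a)>\frac12$ otherwise. All constraints not mentioned below are identically zero.

**No test decides whether $m(a)=\frac12$.** Let $\phi_n\in[0,1]$ be any statistic of the first $n$ rounds, including the algorithm's randomness. If $a$ and $a'$ agree up to index $i$, then $|c_a-c_{a'}|\le2^{-i}g(1)$ on $\mathcal U$. The Kullback–Leibler divergence between the two laws of the first $n$ rounds is at most $n4^{-i}g(1)^2/(2\sigma^2)$. By Pinsker's inequality, $a\mapsto\mathbb E_a\phi_n$ is continuous in the product topology.

By Baire's theorem, a pointwise limit of continuous functions on this compact space has a point of continuity. The function $\mathbf 1\{m(a)=\frac12\}$ has none, since both kinds of sequence are dense. Hence $\phi_n$ cannot converge to it in probability for every $a$.

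**A family without upper-level constraints.** Let $F=-z_1$ and $f=(z_1-\frac14)^2$, and put $W=\{z_1<\frac14\}$.

- If $m=\frac12$, the follower's optimal values of $z_1$ are $0$ and $\frac12$. Then $V=0$, $\mathcal O=\{z_1=0\}$, and $r\ge\frac14$ outside $W$.
- If $m>\frac12$, the follower chooses $z_1=m$. Then $V<-\frac12$, $\mathcal O=\{z_1=m\}$, and $r\ge(m-\frac14)^2-\frac1{16}>0$ on $W$.

Consider four statistics: the fraction of queries in $W$, $\mathbf 1\{\hat u_n\in W\}$, $\mathbf 1\{\hat V_n>-\frac14\}$ and $\mathbf 1\{\tilde u_n\in W\}$. If one of the four convergences held for every $a$, the corresponding statistic would converge in probability to $\mathbf 1\{m(a)=\frac12\}$. This is impossible.

**A family with a convex lower level.** Let $F=x_1$ and $f=\sum_jz_j$, with the upper-level constraint $x_1(\frac12-z_1)\ge0$. The follower's unique response is $(m,1,\dots,1)$. Put $W=\{x_1>\frac12\}$.

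- If $m=\frac12$, then $V=1$, $x_1=1$ on $\mathcal O$, and $r\ge\frac12$ outside $W$.
- If $m>\frac12$, then $V=0$ and $x_1=0$ on $\mathcal O$. On $W$ we have $r\ge\max\{m-z_1,\ \frac12(z_1-\frac12)\}\ge\frac13(m-\frac12)$.

The same argument applies, with threshold $\frac12$ for $\hat V_n$. ∎

### C.8 Proof of Theorem 5.3

**Translates.** By compactness, there are $\tau_0,\epsilon_0>0$ such that every point of $\mathbb R^d$ within $\tau_0$ of $\partial\mathcal U$ violates a lower-level constraint by at least $\epsilon_0$. For $\|\tau\|\le\tau_0$, the lower-level feasible region of $\theta_\tau$ in $\mathcal U$ is therefore that of $\theta$ shifted by $\tau$. The same holds for $\mathcal B$ and $\mathcal O$, and $V$ is unchanged.

It follows that $r_\tau(u)=r(u-\tau)$ if $u-\tau\in\mathcal U$, and $r_\tau(u)\ge\epsilon_0$ otherwise. The sublevel sets below $\epsilon_0$ are translates of each other and lie in the interior of $\mathcal U$. So the robust regrets agree for small $s$.

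**Good points form a thin set.** Let $G_s=\{u\in\mathcal U:r(u)<\rho(s)\}$. This set contains no closed cube of side $2s$. Otherwise $r$ would attain a maximum below $\rho(s)$ on that cube, contrary to Definition 4.6. We claim that, for every cube $Q$ of side $R$,

$$\operatorname{vol}(G_s\cap Q)\le C\,s\,R^{d-1}. \tag{C.3}$$

Put $G^0=G_s\cap Q$ and $G^i=\{u:u+[0,2s]\mathbf e_i\subseteq G^{i-1}\}$ for $i=1,\dots,d$, where $\mathbf e_i$ is the $i$th basis vector. Then $G^d=\emptyset$.

These sets form definable families in $s$ and $Q$. By (T1), each axis-parallel line meets them in at most $K$ points and intervals, with $K$ independent of $s$ and $Q$. Passing from $G^{i-1}$ to $G^i$ removes length at most $2sK$ from each line in direction $\mathbf e_i$. Fubini's theorem gives (C.3) with $C=2dK$.

**Change of measure.** Partition $[-\tau_0,\tau_0]^d$ into cubes $Q$ of side $R\asymp n^{-1/2}$, and let $\tau'$ be the center of $Q$. All functions of $\theta$ are $L$-Lipschitz for some $L$. For $\tau\in Q$, the likelihood ratio of one observation under $\theta_\tau$ against $\theta_{\tau'}$ has conditional second moment at most $\exp(L^2R^2/\sigma^2)$. Over $n$ adaptive rounds, the second moment is therefore bounded by a constant.

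The Cauchy–Schwarz inequality gives $\mathbb P_\tau(A)\le C\,\mathbb P_{\tau'}(A)^{1/2}$ for every event $A$ of the first $n$ rounds. By Jensen's inequality and (C.3),

$$\frac1{R^d}\int_Q\mathbb P_\tau(\hat u_n-\tau\in G_s)\,d\tau\le C\Big(\mathbb E_{\tau'}\frac{\operatorname{vol}(G_s\cap(\hat u_n-Q))}{R^d}\Big)^{1/2}\le C'(s\sqrt n)^{1/2}.$$

With $s=n^{-\kappa}$, the right side is summable over $n=2,4,8,\dots$. Draw $\tau$ uniformly. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $\tau$, almost surely, eventually $\hat u_n-\tau\notin G_{n^{-\kappa}}$. Since $\rho(n^{-\kappa})<\epsilon_0$ for large $n$, the first inequality follows.

For the second, use $\tilde u_n$ and replace $G_s$ by $\{u:\|u-u^*\|<s\}$, which also satisfies (C.3). ∎

### C.9 Proof of Proposition 5.4

We first recall BILBO. Let $h^\pm=\mu_h\pm\sqrt{\beta_t}\,\sigma_h$ be the posterior confidence bounds in round $t$. BILBO selects a maximizer $u=(x,z)$ of $F^+$ over $\mathcal T^0$. It queries the function with the largest score $\bar r_h$, where

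$$\bar r_h=2\sqrt{\beta_t}\,\sigma_h(u)\quad(h\ne f),\qquad\bar r_f=2\sqrt{\beta_t}\,\big(\sigma_f(u)+\mathbf 1_{z\ne\bar z(x)}\,\sigma_f(x,\bar z(x))\big).$$

The query is made at $u$, except that $f$ is queried at whichever of $u$ and $(x,\bar z(x))$ has the larger $\sigma_f$.

Write $u_{ij}=(x_i,z_j)$. The following event has a positive prior probability, which we call $2p_0$:

$$c(u_{11})>0,\qquad c(u_{21})>0,\qquad-\tfrac14<c(u_{12})<0,$$

$$f(u_{12})>f(u_{11})+1,\qquad f(u_{21})>f(u_{22}),$$

$$F(u_{11})>1+\max\{F(u_{21}),F(u_{22})\},\qquad F(u_{21})>F(u_{12})+1 .$$

On this event $u_{11}$ is optimal, and every round with $x_t=x_2$ has regret greater than $1$.

Let $\Xi_m$ be the sum of the first $m$ noise terms in observations of $c(u_{12})$. We impose two more conditions. The first is that all confidence bounds hold, which has probability at least $1-\delta$. The second is that

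$$\Xi_m\ge-\tfrac12\sqrt{(m+1)\beta_{m+1}}\quad\text{for all }m.$$

By the law of the iterated logarithm, its probability tends to $1$ as $\delta\to0$. For small $\delta$, all the conditions hold together with probability at least $p_0$. Assume that they do.

**Selecting $u_{12}$ requires $\bar r_F>1$.** The point $u_{21}$ is feasible and maximizes $f(x_2,\cdot)$ over all of $\mathcal Z$, so it always lies in $\mathcal T^0$. If $u_{12}$ is selected, then $F^+(u_{12})\ge F(u_{21})>F^-(u_{12})+1$.

**The point $u_{12}$ is never found infeasible.** The value $c(u_{12})$ is queried only when $u_{12}$ is selected and $\bar r_c\ge\bar r_F>1$. After $m$ observations, its posterior variance is $1/(m+1)$. So the number $m$ of its observations before round $t$ satisfies $m\le4\beta_t$, as well as $m+1\le t$. Hence

$$(m+1)\,c^+(u_{12})=m\,c(u_{12})+\Xi_m+\sqrt{(m+1)\beta_t}\ge-\frac m4+\frac12\sqrt{(m+1)\beta_t}\ge0 .$$

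**Selecting $u_{11}$ requires $\bar r_f>1$.** By the previous step, $f^+(x_1,\bar z(x_1))\ge f(u_{12})$. If $u_{11}$ is selected, it lies in $\mathcal T^0$, so $f^+(u_{11})\ge f^-(x_1,\bar z(x_1))$. Therefore

$$1<f(u_{12})-f(u_{11})\le f^+(x_1,\bar z(x_1))-f^-(u_{11})\le\bar r_f .$$

In every round with $x_t=x_1$, the largest score thus exceeds $1$. The queried value then has posterior standard deviation above $1/(4\sqrt{\beta_t})$. Up to round $T$, this can happen at most $16\beta_T$ times for each of the six function values at $x_1$. All other rounds have regret greater than $1$, so $R_T\ge T-96\beta_T$. ∎
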